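# Optimal Regret for Stabilizable MDPs with Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queues and networks are modeled by Markov decision processes with infinitely many states and unbounded costs. General regret bounds for learning such systems assume that the unknown *optimal* policies are strongly stable. We determine the minimax regret when stabilizability is the only stability assumption. Suppose the queue length changes by at most one per step, and in each candidate model some action gives it drift $-\epsilon$. Let $\rho=(1-\epsilon)/(1+\epsilon)$ be the corresponding load, and let $\bar\rho=\max\{1/2,\rho\}$. For a $d$-dimensional model class and large $T$, the minimax regret is $\tilde\Theta(d^{2(1-\bar\rho)}T^{\bar\rho})$. Square-root regret is therefore attainable up to load $1/2$, and beyond that the regret exponent equals the load. The upper bound needs no known stabilizing policy and no resets. The lower bound $\Omega(T^\rho)$ holds even for one fixed one-parameter family with a known stabilizing policy. The minimax rate extends to general Lyapunov functions and polynomial costs.

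## 1 Introduction

Average-cost Markov decision processes (MDPs) are the standard model for scheduling, routing and admission control. The state records a backlog, which has no upper limit, and the cost grows with it. The diameter and the bias span of such an MDP are infinite, so the usual regret bounds of reinforcement learning (RL) do not apply.

We study online learning of such an MDP along a single trajectory. A natural premise is *stabilizability*: whichever model is true, some policy pushes a large backlog down. Existing general results assume more, namely a drift or ergodicity condition on the optimal policies (Shah et al., 2020; Liu et al., 2022; Adler and Subramanian, 2023). Optimal policies are rarely known explicitly, so these conditions are hard to check. We ask what regret is achievable without them.

The answer is not $\sqrt T$. An optimal controller may let the backlog climb in return for a chance of clearing it quickly. With linear cost, an optimal excursion can reach height $v$ with probability of order $v^{-2/\rho}$, and a decision made at that height can be worth $v^2$. The greatest height seen in $T$ steps is about $T^{\rho/2}$. The learner arrives there with almost no data and with $T^\rho$ at stake.

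We show that this is the worst that can happen. Our algorithm, `Capped OFU`, follows the optimal policy of an optimistic model until the backlog passes a polynomially large cap. It then returns to a bounded set using the stabilizing actions of its current model.

Our contributions are as follows.

(i) We prove a regret bound of $\tilde O(d^{2(1-\bar\rho)}T^{\bar\rho})$, up to an additive polynomial in $d$, with no assumption on optimal policies.

(ii) We prove a lower bound that matches it in both $d$ and $T$. We also give a fixed one-parameter family that forces regret $\Omega(T^\rho)$ at every large horizon.

(iii) We identify the moments that stabilizability guarantees for an optimal policy. With linear cost, these are the moments of order below $2/\rho-1$.

## 2 Related Work

Optimism in the face of uncertainty (OFU) gives $\tilde O(\sqrt T)$ regret in average-cost MDPs of finite diameter. This holds for tabular models (Jaksch et al., 2010) and for linear mixture models (Wu et al., 2022). Our model classes are linear mixtures, but their diameter and costs are unbounded.

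For general unbounded state spaces, Shah et al. (2020) obtain stability when the optimal policy has a Lyapunov function. Liu et al. (2022) approach the optimal cost asymptotically. They assume a known stabilizing policy and, separately, a drift condition for the optimal policies of truncated systems. The closest work is Adler and Subramanian (2023), who prove $\tilde O(\sqrt T)$ Bayesian regret for Thompson sampling. They require the optimal policy of every model to be geometrically ergodic in every other model, uniformly over the class.

Other results use the structure of a particular queue (Krishnasamy et al., 2018; Chen et al., 2026) or optimize within a class of stable policies (Wang et al., 2026). Chen et al. also raise the question of how congestion affects the difficulty of learning. Freund et al. (2023) bound the transient backlog of optimistic MaxWeight and BackPressure policies, and our recovery mode is a rule of that kind.

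Several of our tools have precedents.

- Kalagarla et al. (2023) avoid a known safe policy in constrained MDPs by assuming one for each candidate model and computing drifts under the selected model. We treat stabilizing policies in the same way.
- The likelihood bound in Hellinger distance is standard (Zhang, 2006). Wang et al. (2024) use it to obtain variance-dependent regret.
- Rare switching follows Abbasi-Yadkori et al. (2011). Lemma 3 replaces their determinant by an integral.
- Deducing stability of an optimal controller from a bound on its value function is familiar in predictive control (Grimm et al., 2005).

To our knowledge, the tail exponent of Lemma 4 and the resulting regret rate are new.

## 3 Preliminaries

### 3.1 Notation

For distributions $P,Q$, let $Pf=\sum_yP(y)f(y)$ and $\mathrm H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. We use the standard inequalities $\mathrm H^2\le\|P-Q\|_1\le2\mathrm H$ and $\mathrm H^2\le\mathrm{KL}$. By Cauchy–Schwarz,

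$$|Pf-Qf|\le \mathrm H(P,Q)\sqrt{2Pf^2+2Qf^2}.\tag{1}$$

The letter $C$ denotes constants that depend only on the quantities $r,\kappa,\epsilon,B,D(\cdot)$ introduced below. The symbols $\gtrsim$ and $\asymp$ hide such constants, and $\tilde O$ also hides powers of $\log T$.

### 3.2 Average-Cost MDPs

An MDP has a countable state space $\mathcal X$, a finite action set at each state, a kernel $P(\cdot|x,a)$ and a cost $c(x,a)$. A size function $V:\mathcal X\to[0,\infty)$ has finite sublevel sets. For constants $r\ge1$, $\kappa\ge1$ and $B\ge1$, the cost satisfies

$$V(x)^r\le c(x,a)\le\kappa V(x)^r+B .$$

The initial state $x_1$ has $V(x_1)\le B$. We write $V_t=V(X_t)$, $c_t=c(X_t,A_t)$ and $\phi(v)=v^{r+1}/(r+1)$. The optimal average cost, over all policies, is

$$J=\inf_\pi\limsup_{n\to\infty}\frac1n\,\mathbb E_\pi\sum_{t=1}^nc_t .$$

## 4 The Learning Problem

The true kernel belongs to a known class $\{P_\theta:\theta\in\Theta\}$. The learner knows $V$, $c$, the horizon $T$ and the constants in the following assumptions.

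**Assumption 1 (stabilizability).** There is $\epsilon\in(0,1)$ such that for every $\theta$:

- $|V(y)-V(x)|\le1$ whenever $P_\theta(y|x,a)>0$;
- each $x$ with $V(x)>B$ has an action $\sigma_\theta(x)$ with $P_\theta V(x,\sigma_\theta(x))\le V(x)-\epsilon$.

**Assumption 2 (local communication).** For each $v$ there is $D(v)<\infty$ with the following property. For every $\theta$ and all $x,y\in\{V\le v\}$, some policy started at $x$ reaches $y$ almost surely, at expected total cost at most $D(v)$.

**Assumption 3 (dimension).** The kernels $P_\theta$ lie in an affine space of dimension at most $d$, where $d\ge1$.

An action that stabilizes one model may destabilize another. For example, a uniformized queueing network is affine in its arrival rates and in the products of its service rates and routing probabilities. When it has spare capacity, BackPressure gives Assumption 1 with $V$ a multiple of the Euclidean norm (Tassiulas and Ephremides, 1992).

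The learner's objective is to minimize the regret

$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T(c_t-J_\theta).$$

Our bounds are stated in terms of

$$\rho=\frac{\kappa-\epsilon}{\kappa+\epsilon},\qquad\bar\rho=\max\{1/2,\rho\}.$$

For $\kappa=1$, $\rho$ is the load of the uniformized M/M/1 queue with drift $-\epsilon$.

## 5 The Capped OFU Algorithm

Assumption 1 remains true when $\epsilon$ is decreased. In the algorithm and in Sections 6.3–6.4 we replace $\epsilon$ by $\min\{\epsilon,\kappa/3\}$, so that $\rho=\bar\rho$ there.

Let $\mathcal U$ be the span of the differences $P_\theta-P_{\theta'}$, with norm $\|u\|=\sup_{x,a}\|u(\cdot|x,a)\|_1$. Fix a $T^{-(r+2)}$-net $\Theta_0\subseteq\Theta$ in this norm. By the volume bound, we can take $|\Theta_0|\le(1+4T^{r+2})^d$. Models are compared on the observed data by the pseudometric

$$\mathrm H_t(\theta,\theta')=\Big(\sum_{s<t}\mathrm H^2\big(P_\theta(\cdot|X_s,A_s),P_{\theta'}(\cdot|X_s,A_s)\big)\Big)^{1/2}.$$

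The confidence radius, return level and cap are

$$\beta=1+\sqrt{2\log(|\Theta_0|T^{r+1})},\qquad b=B+\frac{25r2^r}{\epsilon^3},\qquad L=2b+\Big(\frac T{d^2}\Big)^{\bar\rho/(r+1)}.$$

Let $\pi_\theta$ be the optimal stationary policy given by Lemma 1 below.

**Algorithm 1** (`Capped OFU`). For $t=1,\dots,T$:

1. Compute a maximum likelihood estimate $\hat\theta_t\in\Theta_0$ from the transitions observed so far.
2. If $t>1$ and $\mathrm H_t(\theta_{t-1},\hat\theta_t)\le11\beta$, keep $\theta_t=\theta_{t-1}$. Otherwise *select* $\theta_t$ to minimize $J_{\theta'}$, within $1/T$, over $\{\theta'\in\Theta:\mathrm H_t(\theta',\hat\theta_t)\le\beta\}$, and set the mode to *recover*.
3. If $V_t>L$, set the mode to *recover*. If $V_t\le b$, set it to *optimize*.
4. Play $\pi_{\theta_t}(X_t)$ in optimize mode and $\sigma_{\theta_t}(X_t)$ in recover mode.

Ties are broken by fixed rules. The next three theorems are our main results.

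**Theorem 1.** *Under Assumptions 1–3, `Capped OFU` satisfies, for every $\theta\in\Theta$,*

$$R_T(\theta)=\tilde O\big(d^{2(1-\bar\rho)}\,T^{\bar\rho}+d^{2r+4}\big).$$

**Theorem 2.** *Fix $r,\kappa\ge1$ and $\epsilon\in(0,1)$, and let $B=1$. There is a function $D(\cdot)$ such that, for all $d\ge1$ and $T\ge Cd^2$, some class satisfying Assumptions 1–3 forces every algorithm to have*

$$\max_\theta R_T(\theta)\gtrsim d^{2(1-\bar\rho)}\,T^{\bar\rho}.$$

**Theorem 3.** *Let $r=1$, and fix $\kappa\ge1$ and $\epsilon\in(0,1)$. There is a single class $\{P_\theta:\theta\in[0,1/4]\}$, satisfying Assumptions 1–3 with $d=1$, on which every algorithm has $\sup_\theta R_T(\theta)\gtrsim T^\rho$ for all sufficiently large $T$.*

**Remark 1.** (i) Theorems 1 and 2 match up to logarithms once $T$ exceeds a polynomial in $d$. The exponent does not depend on the degree $r$ of the cost.

(ii) In both lower bounds, one known policy stabilizes every model. Thus a known stabilizing policy, as in Assumption 1 of Liu et al. (2022), does not suffice for $\sqrt T$ regret.

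(iii) Compared with Adler and Subramanian (2023), Theorem 1 holds for each model rather than on average over a prior, and it assumes nothing about optimal policies. It uses a finite dimension, which their result does not need.

(iv) The bounds are statistical. The algorithm uses an optimistic planning oracle, and we make no claim about running time.

## 6 Regret Analysis

We now prove Theorem 1. Since $V_t\le B+T$, the total cost never exceeds $CT^{r+1}$. We may therefore assume $T\ge\max\{8,d^2\}$. Proofs omitted here are in the Appendix.

The first two lemmas follow from standard arguments.

**Lemma 1.** *For each $\theta$, we have $0\le J_\theta\le C$, and there is $h_\theta\ge0$ with*

$$J_\theta+h_\theta(x)=\min_a\{c(x,a)+P_\theta h_\theta(x,a)\}.$$

*A policy $\pi_\theta$ attaining the minimum is optimal. Moreover,*

$$\phi(V)-C(1+V)\le h_\theta\le\frac\kappa\epsilon\phi(V)+C(1+V^r).\tag{2}$$

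From now on $\theta$ is the true parameter. Let $\tau$ be the first $t\le T$ with $\mathrm H_t(\theta,\hat\theta_t)>\beta$, and let $\tau=T+1$ if there is none.

**Lemma 2.** $\mathbb P(\tau\le T)\le2T^{-(r+1)}$.

Hence the steps $t\ge\tau$ contribute at most $C$ to the regret. For $t<\tau$, the selection rule gives $J_{\theta_t}\le J_\theta+1/T$.

### 6.1 Estimation Error Analysis

Let $e_t$ be the Hellinger distance between $P_{\theta_t}(\cdot|X_t,A_t)$ and $P_\theta(\cdot|X_t,A_t)$.

**Lemma 3.** *On every trajectory there are at most $Cd\log T$ selections before $\tau$, and*

$$\sum_{t<\tau}e_t^2\le\Gamma:=Cd^2\log^2T .$$

The next lemma transfers a drift inequality from one kernel to another. Bending the Lyapunov function slightly makes the price quadratic in the Hellinger distance; we state it as Lemma 5, after the drift inequality to which it is applied.

### 6.2 Drift Analysis of Optimal Policies

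For $\eta\in(0,1/2]$, define

$$\rho_\eta=\frac{\kappa-(1-\eta)\epsilon}{\kappa+(1-\eta)\epsilon}\in[\rho,\rho+2\eta],\qquad\alpha=\frac{r+1}{\rho_\eta}.$$

**Lemma 4.** *For each model $\theta'$ there is a function $F_{\theta'}$ with $0\le F_{\theta'}\le C(1+V)^\alpha$ such that, under the policy $\pi_{\theta'}$,*

$$P_{\theta'}F_{\theta'}-F_{\theta'}\le-\frac\eta2V^{\alpha-1}+C\eta^{-\alpha}.$$

*The constant $C$ does not depend on $\eta$ or $\theta'$.*

*Proof.* We drop the subscript $\theta'$. Put

$$s=\alpha-r-1>0,\qquad q=h-(1-\eta)\phi(V),\qquad F=q_+V^s .$$

The bound on $F$ follows from (2). The definition of $\rho_\eta$ gives

$$\frac s{r+1}\Big(\frac\kappa\epsilon-1+\eta\Big)=2(1-\eta).\tag{3}$$

Let $v_0=C/\eta$ with $C$ large, and consider a state with $V=v\ge v_0$. By (2), $q\ge0$ at this state and at all its successors. Let $q'$ and $v+\zeta$ be the next values of $q$ and $V$, and put $p=\mathbb E\zeta_+$.

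Since $|\zeta|\le1$, we have $1+\zeta\ge2\zeta_+$. The optimality equation and the convexity of $\phi$ then give

$$\mathbb Eq'-q\le J-v^r-(1-\eta)v^r\,\mathbb E\zeta\le J-\eta v^r-2(1-\eta)p\,v^r.\tag{4}$$

By (2), $0\le q'\le(\kappa/\epsilon-1+\eta)\phi(v)+Cv^r$. Also $(v+\zeta)^s-v^s\le sv^{s-1}(1+C/v)\zeta_+$. Using (3),

$$\mathbb E\big[q'\big((v+\zeta)^s-v^s\big)\big]\le\big(2(1-\eta)p+C/v\big)v^{r+s}.\tag{5}$$

Multiply (4) by $v^s$ and add (5). The terms containing $p$ cancel, and $J\le Cv^{r-1}$. Hence

$$PF-F\le(-\eta+C/v)\,v^{\alpha-1}\le-\frac\eta2v^{\alpha-1}.$$

When $V<v_0$, both $PF$ and $V^{\alpha-1}$ are at most $Cv_0^\alpha$, which proves the claim in that region. ∎

**Lemma 5.** *Let $P,Q$ be distributions, and let $f$ take values in $[0,R]$ at $x$ and on their supports. Put $g=f-f^2/(4R)$. Then $0\le g\le f$ at those states, and*

$$Pg-g(x)\le\Big(1-\frac{f(x)}{2R}\Big)\big(Qf-f(x)\big)+5R\,\mathrm H^2(P,Q).$$

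*Proof.* Let $u=g-g(x)$ and $w=f-f(x)$. Then $|u|\le|w|\le R$, and

$$Qu=\Big(1-\frac{f(x)}{2R}\Big)Qw-\frac{Qw^2}{4R}.$$

From $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ we get

$$(P-Q)u\le R\,\mathrm H^2+2\mathrm H\sqrt{Qw^2}\le5R\,\mathrm H^2+\frac{Qw^2}{4R}.$$

Adding the two displays proves the lemma. ∎

### 6.3 Regret in Optimize Mode

Take $\eta=1/\log T$. Since $\rho\ge1/2$, we have $\alpha\le2r+2$ and $\rho/\rho_\eta\ge1-4\eta$. Therefore

$$L^\alpha\ge(T/d^2)^{1-4\eta}\ge e^{-4}\,T/d^2.\tag{6}$$

Let $\mathcal O$ be the set of times $t<\tau$ in optimize mode. A *run* is a maximal interval in $\mathcal O$ with no selection after its first step. Let $N$ be the number of runs. Each run starts in $\{V\le b\}$, uses a single model, and has $V_t\le L$ throughout.

We apply Lemma 5 twice, with $P$ the true transition law and $Q$ the law under $\theta_t$. Both are supported on $\{V\le L+1\}$. In each application the resulting function $g_t$ is nonnegative there, is the same throughout a run, and is at most $C$ on $\{V\le b\}$. Both $g_t$ and the event $\{t\in\mathcal O\}$ are determined before $X_{t+1}$ is drawn. Telescoping within runs gives

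$$\mathbb E\sum_{t\in\mathcal O}\big(g_t(X_t)-P_\theta g_t(X_t,A_t)\big)\le C\,\mathbb EN.\tag{7}$$

*Moments.* Take $f=F_{\theta_t}$ and $R=CL^\alpha$. The factor $1-f/(2R)$ lies in $[1/2,1]$, so Lemmas 4 and 5 give

$$P_\theta g_t-g_t\le-\frac\eta4V_t^{\alpha-1}+C\eta^{-\alpha}+CL^\alpha e_t^2 .$$

Sum over $\mathcal O$, and use (7), $N\le T$, Lemma 3 and (6):

$$\Sigma:=\mathbb E\sum_{t\in\mathcal O}V_t^{\alpha-1}\le\frac C\eta\big(\eta^{-\alpha}T+L^\alpha\Gamma\big)=\tilde O(d^2L^\alpha).\tag{8}$$

*Number of runs.* A run ends at a selection, at $\tau$, or because the cap is exceeded. In the last case, its final $\lfloor L/2\rfloor$ steps have $V_t>L/2>b$. Such a run contributes at least $L^\alpha/C$ to the sum in (8). Hence

$$\mathbb EN\le Cd\log T+1+C\Sigma/L^\alpha=\tilde O(d^2).\tag{9}$$

*Cost.* Now take $f=h_{\theta_t}$ and $R=CL^{r+1}$. The optimality equation says that $Qf-f(X_t)=J_{\theta_t}-c_t$. Since $J_{\theta_t}\ge0$, Lemma 5 gives

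$$c_t-J_{\theta_t}\le g_t-P_\theta g_t+\frac{h_{\theta_t}(X_t)\,c_t}{2R}+5Re_t^2 .$$

Because $V_t\le L$ and $\alpha\le2r+2$,

$$h_{\theta_t}(X_t)\,c_t\le C(1+V_t^{2r+1})\le CL^{2r+2-\alpha}(1+V_t^{\alpha-1}).$$

Summing, and using optimism together with (6)–(9), we obtain

$$\mathbb E\sum_{t\in\mathcal O}(c_t-J_\theta)\le1+C\,\mathbb EN+CL^{r+1-\alpha}(T+\Sigma)+CL^{r+1}\Gamma=\tilde O(d^2L^{r+1}).\tag{10}$$

### 6.4 Regret in Recover Mode

Let $\mathcal R$ be the set of times $t<\tau$ in recover mode. For $t\le\tau$, add the unspent error budget to the size of the state:

$$Y_t=V_t+\frac2\epsilon\Big(\Gamma-\sum_{s<t}e_s^2\Big)\ge V_t .$$

For $t\in\mathcal R$ we have $Y_t>b$ and $|Y_{t+1}-Y_t|\le5/\epsilon$. Assumption 1, applied to $\theta_t$, bounds the conditional drift:

$$\mathbb E_t[Y_{t+1}-Y_t]\le-\epsilon+2e_t-\frac2\epsilon e_t^2\le-\frac\epsilon2 .$$

By Taylor's theorem and the choice of $b$,

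$$\mathbb E_t[\phi(Y_{t+1})-\phi(Y_t)]\le-\frac\epsilon2Y_t^r+\frac{25r}{2\epsilon^2}(2Y_t)^{r-1}\le-\frac\epsilon4Y_t^r .$$

Each maximal interval of $\mathcal R$ directly follows a run, so it starts with $V_t\le L+1$. Also $c_t\le CY_t^r$ on $\mathcal R$. Telescoping over these intervals and using (9),

$$\mathbb E\sum_{t\in\mathcal R}c_t\le C\,\mathbb EN\,(L+\Gamma)^{r+1}=\tilde O(d^2L^{r+1}+d^{2r+4}).\tag{11}$$

Finally, $L^{r+1}\le C(T/d^2)^{\bar\rho}$. Adding (10), (11) and the contribution of the steps $t\ge\tau$ proves Theorem 1. ∎

## 7 Lower Bounds

### 7.1 The Ladder

Both lower bounds modify one MDP, in which climbing is exactly as good as stabilizing. It has an initial state $o$, with size and cost zero, and three states $\mathsf U_v,\mathsf F_v,\mathsf S_v$ of size $v$ for each integer $v\ge1$. The letters stand for up, fast and slow. Set $\mathsf F_0=\mathsf S_0=o$.

| State and action | Cost | Next state |
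|---|---|---|
| $o$ | $0$ | $\mathsf U_1$ with probability $\lambda$, otherwise $o$ |
| $\mathsf F_v$ | $v^r$ | $\mathsf F_{v-1}$ |
| $\mathsf S_v$, or *stop* at $\mathsf U_v$ | $\kappa v^r$ | $\mathsf S_{v-1}$ with probability $\epsilon_v$, otherwise $\mathsf S_v$ |
| *go* at $\mathsf U_v$ | $v^r$ | $\mathsf U_{v+1}$ with probability $q_v$, otherwise $\mathsf F_{v+1}$ |

Here $\epsilon_v=\epsilon$ for $v\ge2$. Define $h(o)=0$ and

$$h(\mathsf F_v)=\sum_{i=1}^v\big(i^r-\tfrac12\big),\qquad h(\mathsf U_v)=h(\mathsf S_v)=\sum_{i=1}^v\frac{\kappa i^r-\frac12}{\epsilon_i}.$$

The gap $G(v)=h(\mathsf S_v)-h(\mathsf F_v)$ is increasing and equals $(\kappa/\epsilon-1)\phi(v)(1+O(1/v))$. Let $m_v=v^r+(v+1)^r-1$. Fix a constant $\epsilon_1\in(0,\epsilon]$ small enough that $G(v)\ge2m_v$ for all $v\ge1$, and set

$$\lambda=\frac1{2h(\mathsf U_1)}\in(0,1),\qquad q_v=\frac{G(v)-m_v}{G(v+1)}\in(0,1).$$

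Substitution shows that the *advantage* $\mathrm{Adv}=c-\frac12+Ph-h$ is zero for every row of the table.

A *cycle* runs from one visit to $o$ to the next. Under any policy, and conditionally on the past, a cycle reaches $\mathsf U_v$ with probability at most $p_v=\lambda q_1\cdots q_{v-1}$. Equality holds if the policy plays *go* below level $v$. Let $\alpha_*=(r+1)/\rho$. Since

$$q_v=\frac{G(v)}{G(v+1)}\Big(1-\frac{m_v}{G(v)}\Big),\qquad\frac{m_v}{G(v)}=\frac{\alpha_*-r-1}v+O(v^{-2}),$$

we obtain

$$p_v\asymp v^{-\alpha_*}.\tag{12}$$

Two facts will be used for the modified ladders. First, telescoping gives, for any policy,

$$\mathbb E\sum_{t\le T}c_t=\frac T2+\mathbb E\sum_{t\le T}\mathrm{Adv}_t-\mathbb Eh(X_{T+1}).\tag{13}$$

Second, consider a stationary policy that visits finitely many states and has $\mathrm{Adv}\le0$ everywhere. Outside $o$ it has $Ph-h\le-\frac12$, so its mean cycle length is at most $1+2\lambda h(\mathsf U_1)=2$. If its advantages have expected sum $-z$ over a cycle, the renewal-reward theorem gives

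$$J\le\tfrac12-\tfrac z2.\tag{14}$$

### 7.2 Proof of Theorem 2

Keep only the levels up to some $\ell\ge2$, and add a state $\star$ of size $\ell$ and cost $\ell^r$. Its actions are $a\in\{\pm1\}^d$. Action $a$ leads to $\mathsf F_{\ell-1}$ with probability $\frac12+\langle\theta,a\rangle$, and otherwise to $\mathsf S_{\ell-1}$. The parameter is $\theta\in\{\pm\Delta/d\}^d$, where $\Delta\le1/4$.

Put $S=G(\ell-1)$ and $h(\star)=h(\mathsf F_\ell)+S/2$. Then $\mathrm{Adv}(\star,a)=-S\langle\theta,a\rangle$.

At $\mathsf U_\ell$, redefine *go* to move to $\star$ with probability

$$\mu=\frac{\ell^r-\frac12}{G(\ell)-S/2}\in(0,1]$$

and to stay otherwise. Its advantage is still zero.

The class has dimension $d$. The policy that always stops verifies Assumption 1 with $B=1$. For Assumption 2, any state of size at most $v$ can be reached by repeated attempts from $o$ that stay in $\{V\le v+1\}$. The success probability of an attempt is bounded below, and its expected cost is bounded above, by functions of $v$ alone. The same holds for the cost of first returning to $o$. So $D(\cdot)$ does not depend on $\ell$, $d$ or $\theta$.

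Let $n=Tp_\ell$. Assume $n\ge d^2$, and take $\Delta=d/(28\sqrt n)$. Applying (14) to the policy that always plays *go* and uses the best action at $\star$ gives $TJ_\theta\le T/2-n\Delta S/2$.

For an arbitrary algorithm, let $Z_i=\sum_{t\le T}\mathbb 1\{X_t=\star\}A_{t,i}$. Since $\max h\le CS$, equation (13) gives

$$R_T(\theta)\ge S\Big(\frac{n\Delta}2-\sum_i\theta_i\,\mathbb E_\theta Z_i-C\Big).\tag{15}$$

We now use the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). The number of visits to $\star$ is stochastically dominated by $\mathrm{Bin}(T,p_\ell)$, so $\mathbb E_\theta Z_i^2\le2n^2$.

Let $\theta,\theta'$ differ only in coordinate $i$. All success probabilities at $\star$ lie in $[1/4,3/4]$, so each visit contributes at most $22\Delta^2/d^2$ to the KL divergence between the trajectory laws. By (1),

$$|\mathbb E_\theta Z_i-\mathbb E_{\theta'}Z_i|\le\sqrt8\,n\cdot\sqrt{22n}\,\frac\Delta d\le\frac n2 .$$

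Averaged over uniform $\theta$, the sum in (15) is thus at most $n\Delta/4$. The average regret is at least $S(d\sqrt n/112-C)$. For a large enough constant $C_0$,

$$n\ge C_0d^2\quad\Longrightarrow\quad\max_\theta R_T(\theta)\gtrsim\ell^{r+1}d\sqrt n .$$

Suppose $T\ge C_0d^2/p_2$. The choice $\ell=2$ gives the lower bound $d\sqrt T$. Next, take the largest $\ell$ with $Tp_\ell\ge C_0d^2$. By (12), $\ell^{r+1}\asymp(T/d^2)^\rho$, which gives the lower bound $d^2(T/d^2)^\rho$. The larger of the two is $d^{2(1-\bar\rho)}T^{\bar\rho}$. ∎

Theorem 3 uses the infinite ladder and is proved in Appendix A.4.

**Remark 2.** Summing the drift inequality of Lemma 4 shows that $\pi_\theta$ has finite long-run average moments of $V$ of every order below $(r+1)/\rho-1$. For $r=1$ the ladder shows that this is sharp. The policy that always plays *go* has average cost at most $1/2$ by (13). It is optimal by inequality (17) in Appendix A.4, taken with $\ell=\lceil\sqrt T\rceil$. Its stationary mass at $\mathsf U_v$ is of order $v^{-2/\rho}$, so its moment of order $2/\rho-1$ is infinite.

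## 8 Conclusions

When stabilizability is the only stability assumption, the minimax regret of average-cost RL on an unbounded state space has exponent $\max\{1/2,\rho\}$. The obstacle is that optimal policies can have polynomial tails, so knowing a stabilizing policy does not remove it. Square-root regret at high load requires further structure, and our lower bounds do not exclude it for particular queueing networks. Two questions remain open: the rate when the Lyapunov function depends on the unknown model, and the optimal dependence of the constants on $\epsilon$.

## A Proofs

### A.1 Proof of Lemma 1

We use the vanishing discount method (Sennott, 1989) and drop the subscript $\theta$. Extend $\sigma$ arbitrarily to $\{V\le B\}$. For large $V$, Taylor's theorem gives, under $\sigma$,

$$P\phi(V)-\phi(V)\le-\epsilon V^r+CV^{r-1},\qquad PV^r-V^r\le-\tfrac\epsilon2V^{r-1}.$$

Put $W=(\kappa/\epsilon)\phi(V)+C_1V^r$. For large constants $C_1$ and $b_0$, the quantity $c+PW-W$ is at most $-1$ on $\{V>b_0\}$ and at most $C$ everywhere. Hence the optimal $\gamma$-discounted cost satisfies $v_\gamma\le W+C/(1-\gamma)$.

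Since $v_\gamma\ge V^r$, it attains its minimum $m_\gamma$ at some state $z$. The Bellman equation at $z$ gives

$$V(z)^r\le(1-\gamma)m_\gamma\le(1-\gamma)v_\gamma(x_1)\le C.$$

So $V(z)\le b_1$ for a constant $b_1\ge b_0$.

From any state, follow $\sigma$ until $V\le b_0$, which has expected cost at most $W$. Then travel to $z$ and act optimally. This shows that $0\le v_\gamma-m_\gamma\le W+D(b_1)$.

Along a subsequence $\gamma\uparrow1$, the functions $v_\gamma-m_\gamma$ converge pointwise to some $h$, and $(1-\gamma)m_\gamma$ converges to some $J'\le C$. Each state has finitely many actions and successors, so the Bellman equation passes to the limit. This gives the optimality equation with constant $J'$, and the upper bound in (2).

Along the subsequence, $J'=\lim(1-\gamma)v_\gamma(x_1)$. The upper limit of Abel means is at most that of Cesàro means, so $J'\le J$. Since $h\ge0$, a minimizing policy $\pi$ has average cost at most $J'$. Hence $J'=J$ and $\pi$ is optimal.

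For the lower bound in (2), run $\pi$ from $x$ until the first time $\nu$ with $V_\nu^r\le J+1$. Since $h\ge0$,

$$h(x)\ge\mathbb E\sum_{t<\nu}(c_t-J).$$

Each term is at least one, so $\nu$ is almost surely finite. Let $\chi(v)=\int_0^v(u^r-J)_+\,du$. For $t<\nu$, bounded jumps give $c_t-J\ge\chi(V_t)-\chi(V_{t+1})$. Therefore

$$h(x)\ge\chi(V(x))-C\ge\phi(V(x))-JV(x)-C.\qquad∎$$

### A.2 Proof of Lemma 2

Let $\theta_0\in\Theta_0$ be within $T^{-(r+2)}$ of $\theta$. Under $\theta_0$, for each $\theta'\in\Theta_0$, the process

$$\exp\big(\tfrac12\mathrm H_t^2(\theta',\theta_0)\big)\prod_{s<t}\sqrt{\frac{P_{\theta'}(X_{s+1}|X_s,A_s)}{P_{\theta_0}(X_{s+1}|X_s,A_s)}}$$

is a nonnegative supermartingale, because $\sum_y\sqrt{P(y)Q(y)}=1-\mathrm H^2(P,Q)/2$.

For $\theta'=\hat\theta_t$ the product is at least one. By Ville's inequality and a union bound, with probability at least $1-T^{-(r+1)}$ under $\theta_0$, we have $\mathrm H_t(\hat\theta_t,\theta_0)\le\beta-1$ for all $t\le T$.

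The trajectory laws under $\theta$ and $\theta_0$ differ by at most $T^{-(r+1)}$ in total variation. Also $\mathrm H_t(\theta,\theta_0)\le1$ on every trajectory. The triangle inequality completes the proof. ∎

### A.3 Proof of Lemma 3

We may assume $\mathcal U\ne\{0\}$. For $p\ge0$, let $\psi_p(z)=\sqrt{p^2+z^2}-p$. This function is even, convex and at most $|z|$. We need two more properties.

First, for $p,p'\ge0$,

$$\tfrac13(\sqrt{p'}-\sqrt p)^2\le\psi_p(p'-p)\le4(\sqrt{p'}-\sqrt p)^2 .$$

To see this, let $z=p'-p\ne0$ and $m=\max\{p,p'\}$. Then $z^2/\psi_p(z)=\sqrt{p^2+z^2}+p$ lies in $[m,3m]$, while $z^2/(\sqrt{p'}-\sqrt p)^2$ lies in $[m,4m]$.

Second,

$$\psi_p(y+z)+\psi_p(y-z)\le2\psi_p(y)+2\psi_p(z).\tag{16}$$

For $p>0$, the function $\psi_p''$ is even and decreasing on $[0,\infty)$. Its integral over an interval of given length is therefore largest when the interval is centered at zero. Thus $\psi_p'(y+z)-\psi_p'(y-z)\le2\psi_p'(z)$ for $z\ge0$, and integrating in $z$ gives (16). For $p=0$, (16) is the triangle inequality.

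For $u\in\mathcal U$, define

$$\mathcal E_t(u)=\frac1{16\beta^2}\sum_{s<t}\sum_y\psi_{P_\theta(y|X_s,A_s)}\big(u(y|X_s,A_s)\big),$$

$$f_t(u)=e^{-\|u\|-\mathcal E_t(u)},\qquad I_t=\int_{\mathcal U}f_t(u)\,du .$$

Since $\mathcal E_t(u)\le T\|u\|$, rescaling $u$ gives $I_t\ge(1+T)^{-d}I_1$.

Let $t<t'<\tau$ be consecutive selection times, and put $w=P_{\theta_t}-P_\theta$. By the triangle inequality, $\mathrm H_t(\theta_t,\theta)\le2\beta$ and $\mathrm H_{t'}(\theta_t,\theta)>10\beta$. The first property then gives $\mathcal E_t(w)\le1$ and $\mathcal E_{t'}(w)\ge2$.

Let $A=\{u:\mathcal E_{t'}(u)-\mathcal E_t(u)\ge1\}$. The function $\mathcal E_{t'}-\mathcal E_t$ is even and convex, and it is at least one at $w$. So for every $u$, at least one of $u+w$ and $u-w$ lies in $A$.

By (16) and $\|w\|\le2$, we have $\sqrt{f_t(u+w)f_t(u-w)}\ge e^{-3}f_t(u)$. Integrate this inequality, and apply Cauchy–Schwarz on each of the sets $\{u+w\in A\}$ and $\{u-w\in A\}$:

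$$e^{-3}I_t\le2\Big(I_t\int_Af_t\Big)^{1/2}.$$

It follows that

$$I_{t'}\le I_t-(1-e^{-1})\int_Af_t\le(1-e^{-6}/8)\,I_t .$$

Hence there are at most $1+8e^6d\log(1+T)$ selections before $\tau$.

For every $t<\tau$ we have $\mathrm H_t(\theta_t,\theta)\le12\beta$. The steps before $\tau$ that use one selected model therefore contribute at most $144\beta^2+2$ to $\sum_t e_t^2$. Since $\beta^2\le Cd\log T$, the second claim follows. ∎

### A.4 Proof of Theorem 3

Take the infinite ladder with $r=1$, so that $G(v)\asymp v^2$ and $\alpha_*=2/\rho>2$. At each $\mathsf U_v$ add an action *wait* of cost $v$. It moves to $\mathsf F_v$ with probability $\mu_v+\theta$ and stays otherwise, where

$$\mu_v=\frac v{4G(v)}\le\frac1{16},\qquad\mu_v\asymp\frac1v .$$

The class is affine in $\theta\in[0,1/4]$, and Assumptions 1 and 2 hold as in Section 7.2. The advantage of *wait* is $3v/4-1/2-\theta G(v)$, which lies between $v/4-\theta G(v)$ and $v-\theta G(v)$.

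**Step 1: a truncated form of (13).** We claim that for every policy, every $\theta$ and every integer $2\le\ell\le T$,

$$\mathbb E_\theta\sum_{t\le T}c_t\ge\frac T2+\mathbb E_\theta\sum_{t\le T:\ \text{wait},\ V_t<\ell}\Big(\frac{V_t}4-\theta G(V_t)\Big)-C\big(T\ell^{2-\alpha_*}+\ell\log T\big).\tag{17}$$

Call a step *active* if its cycle has not yet reached $\mathsf U_\ell$. The active waits are exactly those with $V_t<\ell$. Let $M_t=h(X_t)$ at active steps and $M_t=0$ at the others. Inactive steps cost at least $1/2$. Telescoping over the active steps gives (17) with the error term $Tp_\ell\,h(\mathsf U_\ell)+\mathbb EM_{T+1}$. By (12), the first part is at most $CT\ell^{2-\alpha_*}$.

From any active state and under any policy, the active part of the cycle ends in expected time at most $C\ell$. Indeed, there are at most $\ell$ uses of *go*, each wait leaves the up lane with probability at least $1/(C\ell)$, and the descent takes expected time at most $C\ell$.

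Apply Markov's inequality to successive blocks of steps. With probability at least $1-T^{-2}$, no active part lasts longer than $m=C\ell\log T$. On that event, $M_{T+1}$ is at most the sum of the maxima of $h$ over the cycles begun in the last $m$ steps. Each such maximum has conditional mean at most $C\sum_vvp_v<\infty$. Off that event, $M_{T+1}\le CT^2$. Hence $\mathbb EM_{T+1}\le C\ell\log T$, which proves (17).

**Step 2: the two models.** Let $k=\lceil T^{\rho/2}\rceil$, so that $Tp_k\asymp1$. Let $\delta=2k/G(k)\asymp1/k$, which is at most $1/4$ for large $T$.

Under $\theta=\delta$, consider the policy that plays *go* below level $k$ and waits at level $k$. Each wait has advantage at most $-k$. On reaching $\mathsf U_k$, the expected number of waits is $1/(\mu_k+\delta)\asymp k$. By (14), for a constant $a_1>0$,

$$TJ_\delta\le T/2-a_1k^2.\tag{18}$$

Under $\theta=0$, always stopping shows that $J_0\le1/2$.

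**Step 3: low regret at $0$ leaves little information.** Suppose $R_T(0)\le\xi k^2$, where $\xi\in(0,1)$ is a constant chosen below. Let $\ell_0=\lceil k\log T\rceil$, and let $Z$ be the sum of $V_t$ over the waits with $V_t<\ell_0$.

At $\ell=\ell_0$, the error term in (17) is $o(k^2)$. So $\mathbb E_0Z\le5\xi k^2$ for large $T$.

A wait at level $v$ contributes at most $2\delta^2/\mu_v\le C\delta^2v$ to the KL divergence from model $0$ to model $\delta$. The laws of the trajectory stopped at the first visit to $\mathsf U_{\ell_0}$ thus have divergence at most $C\delta^2\,\mathbb E_0Z\le C\xi$. In both models, that state is reached with probability at most $Tp_{\ell_0}=o(1)$. By Pinsker's inequality, the full trajectory laws satisfy $\mathrm H^2\le C\sqrt\xi$ for large $T$.

**Step 4: the regret at $\delta$.** There is a constant $a_2>0$ such that $v/4\ge\delta G(v)$ whenever $v<a_2k$. For a constant integer $\Lambda\ge2$, let $N'$ count the waits with $a_2k\le V_t<\Lambda k$. By (17) with $\ell=\Lambda k$, and by (18),

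$$R_T(\delta)\ge a_1k^2-C\Lambda^2k\,\mathbb E_\delta N'-C\Lambda^{2-\alpha_*}k^2-o(k^2).$$

Fix $\Lambda$ so that $C\Lambda^{2-\alpha_*}\le a_1/4$.

In either model, the number of cycles that reach $\mathsf U_{\lceil a_2k\rceil}$ is dominated by a binomial variable with bounded mean. Conditionally on the past, the contribution of each such cycle to $N'$ is dominated by a geometric variable with mean $Ck$. Hence $\mathbb E[(N')^2]\le Ck^2$ in both models.

For large $T$ we have $\Lambda k\le\ell_0$, so $\mathbb E_0N'\le\mathbb E_0Z/(a_2k)\le C\xi k$. Inequality (1) and Step 3 now give $\mathbb E_\delta N'\le C\xi^{1/4}k$. For a small enough constant $\xi$ and all large $T$, it follows that $R_T(\delta)\ge a_1k^2/2$.

Therefore $\max\{R_T(0),R_T(\delta)\}\ge\min\{\xi,a_1/2\}\,T^\rho$. ∎
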